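# A Short Proof of the Excess Risk Bound for the Optimal Minimal Allocation Rule Under Partial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Chen, Yu, and Kang estimate the smallest treated fraction with which a census block attains a target outcome. Their main theorem bounds the excess risk of a cross-fitted Gaussian kernel estimator by $O_P(N^{-\beta/(2\beta+d)})$ plus the product of two nuisance errors. We give an elementary, self-contained proof. The sampling error is controlled by one inequality, which replaces each observation's loss with a randomly signed linear term, followed by completing a square. The argument uses no entropy numbers, concentration inequalities, or peeling, and it also yields a finite-sample bound in expectation.

**Keywords:** Causal inference, Double robustness, Excess risk, Gaussian kernel, Nonconvex loss

## 1 Introduction

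### 1.1 Motivation: The Excess Risk of a Direct Allocation Rule

Park et al. (2021) study how to allocate water and sanitation facilities in Senegal when one household's facility can protect its neighbors. Their target is the optimal minimal allocation rule (OMAR), the least treatment probability at which a block's expected outcome reaches a given level. They estimate it with a support vector machine (SVM) based on a nonconvex, doubly robust loss, and their Theorem 3.1 bounds the excess risk of this estimator. A journal version appeared as Park et al. (2024). Our numbering and comparisons refer to the preprint.

Their theorem prescribes a bandwidth $\gamma\propto N^{-1/(2\beta+d)}$ and a penalty $\lambda\propto N^{-(\beta+d)/(2\beta+d)}$. Our starting point is that, for these choices,

$$
\gamma^\beta\;\asymp\;\lambda\gamma^{-d}\;\asymp\;\frac1{\lambda N}\;\asymp\;N^{-\beta/(2\beta+d)}. \tag{1}
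$$

The first two quantities are the cost of approximating the OMAR. It is therefore enough to bound the sampling error by $1/(\lambda N)$. We show that such a bound needs only a Lipschitz loss and a bounded kernel, so the size of the Gaussian function space never has to be measured.

### 1.2 Prior Works & Our Contribution

The proof of Park et al. (2021) follows Chen et al. (2016). It verifies the five conditions of an SVM oracle inequality (Steinwart and Christmann, 2008, Theorem 7.23), which itself rests on Talagrand's inequality, peeling, and entropy bounds for local Rademacher averages. It then imports an entropy estimate for Gaussian kernels (Steinwart and Christmann, 2008, Theorem 7.34) and two approximation theorems of Eberts and Steinwart (2013). Finally, it passes through the minimizer of the estimated risk, a random function that must also be taken to lie in a Besov space.

For convex losses, bounds of order $1/(\lambda N)$ are well known from stability or strong convexity (Bousquet and Elisseeff, 2002; Bach, 2024, Chapter 4). Those arguments do not apply to the present loss. For example, in a recent analysis of kernel outcome weighted learning, Wang (2026) uses such a bound for convex losses and obtains a slower rate for nonconvex ones.

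Our proof compares the estimator directly with one deterministic function and replaces the oracle inequality and the entropy estimate with Lemma 3.1, whose proof is a short calculation. The ideas behind it have clear precedents.

- Lemma 3.1 merges classical symmetrization and the two-point proof of the contraction principle (Ledoux and Talagrand, 1991) into one step. The closest earlier tool is the contraction lemma of Meir and Zhang (2003), which allows an arbitrary additive term inside the supremum and which they combine with convex duality.
- Retaining a negative quadratic term in place of localizing is also the idea behind offset Rademacher complexity (Liang et al., 2015).
- The comparison function is that of Eberts and Steinwart (2013). We verify its two properties directly.
- The nuisance term comes from the usual bias identity for augmented inverse probability weighting (Robins et al., 1994), as in Park et al. (2021).

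Our contribution is to show that these elementary steps give the full rate for the original estimator, including its nonconvex loss, unpenalized intercept, and winsorization. None of the results cited above is assumed in the proof.

## 2 Setup

### 2.1 Review: Notation, Loss Function, and the Direct Rule

We observe $N$ independent copies of a block $O$. A block has covariates $X\in\mathbb R^d$, which determine its size $n\le M$. It also has a treatment vector $A\in\{0,1\}^n$ with sum $S$, and an average outcome $\overline Y\in[0,1]$. For $s=0,\ldots,n$, write

$$
e_s(x)=P(S=s\mid X=x),\qquad \mu_s(x)=E(\overline Y\mid S=s,X=x),\qquad \pi_s(\alpha,x)=\binom ns\alpha^s(1-\alpha)^{n-s}.
$$

For a target $\mathcal T\in[0,1]$, the OMAR is

$$
\theta^*(x)=\inf\{\alpha\in[0,1]: q(\alpha,x)\ge0\},\qquad q(\alpha,x)=\sum_{s=0}^n\pi_s(\alpha,x)\mu_s(x)-\mathcal T,
$$

with $\inf\emptyset=1$. Let $\mathcal W(t)=\min\{1,\max(0,t)\}$ denote winsorization. For constants $\delta>0$ and $C_0$, define

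$$
\psi_s(O)=\mu_s(X)+\frac{\mathbb 1(S=s)\{\overline Y-\mu_s(X)\}}{e_s(X)},
$$

$$
L(t,O)=C_0+\int_0^{\mathcal W(t)}\Big\{\sum_{s=0}^n\pi_s(\alpha,X)\psi_s(O)-\mathcal T\Big\}\,d\alpha+\delta\big[1-\exp\{-|t-\mathcal W(t)|\}\big]. \tag{2}
$$

This is the loss of Park et al. (2021), with its polynomial part written as the integral used in their Section B.2. The risk of a rule $\theta$ is $R(\theta)=E\{L(\theta(X),O)\}$.

The sample is split into two folds. One fold, $\mathcal D$, produces estimates $\hat e_s$ and $\hat\mu_s$. Substituting them above, and holding them fixed in the expectation, defines $\hat\psi_s$, $\hat L$, and $\hat R$. The other fold is $O_1,\ldots,O_m$, where $m=N/2$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$. The direct rule is $\hat\theta=\mathcal W(\hat f+\hat b)$, where $(\hat f,\hat b)$ is any measurable choice of minimizer over $\mathcal H\times\mathbb R$ of

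$$
J(f,b)=\frac1m\sum_{i=1}^m\hat L\big(f(X_i)+b,O_i\big)+\frac\lambda2\|f\|_{\mathcal H}^2. \tag{3}
$$

This is the rule $\hat\theta_{(-\ell)}$ of Park et al. (2021). The two folds play symmetric roles, so we omit the fold index.

### 2.2 Assumptions for Identification and Estimation

The causal assumptions of Park et al. (2021) are consistency (A1), conditional ignorability (A2), overlap (A3), and the following two.

**(A4)** *Conditional Stratified Interference:* $E(\overline Y\mid A,X)=\mu_S(X)$.

**(A5)** *Monotonic Response:* $\mu_0(x)\le\cdots\le\mu_n(x)$ for every $x$.

Assumptions (A1)-(A4) make the quantities above well defined and give them causal meaning. Only (A5) enters the calculations. For the nuisance estimates, let

$$
r_{e,N}=\max_s\|\hat e_s-e_s\|_{P,2},\qquad r_{\mu,N}=\max_s\|\hat\mu_s-\mu_s\|_{P,2}.
$$

Here $\|\cdot\|_{P,2}$ is the $L_2$ norm under the law of $X$, and the differences are set to zero where $s>n$.

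**(E1)** *Overlap:* $c'<\hat e_s<1-c'$ for a constant $c'>0$.

**(E2)** *Boundedness:* Each $\hat\mu_s$ is bounded.

**(E3)** *Consistency:* $r_{e,N}$ and $r_{\mu,N}$ tend to zero in probability.

Lastly, $\theta^*$ belongs to the Besov space $\mathcal B^\beta_{1,\infty}(\mathbb R^d)$. This gives, for an integer $r>\beta$ and all $h\in\mathbb R^d$,

$$
\int_{\mathbb R^d}|\Delta_h^r\theta^*(x)|\,dx\le B_0\|h\|^\beta,\qquad\text{where }\ \Delta^r_h\theta(x)=\sum_{j=0}^r(-1)^j\binom rj\theta(x+jh). \tag{4}
$$

Park et al. (2021) use this hypothesis together with two conventions that appear in their Section B.3 but not in their theorem statement. The first is that $X$ has a bounded Lebesgue density. The second is that $\theta^*\in L_2(\mathbb R^d)$, which is automatic for bounded $\theta^*$ under the usual definition of $\mathcal B^\beta_{1,\infty}$ as a subspace of $L_1$. Section A.2 shows that the theorem is false if either convention is simply omitted. We need only the following weaker condition.

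**(S)** *Smoothness:* Some $\theta^\circ\in L_2(\mathbb R^d)$ satisfies $\theta^\circ(X)=\theta^*(X)$ almost surely and $E|\Delta_h^r\theta^\circ(X)|\le B\|h\|^\beta$ for all $h$.

In the setting of Park et al. (2021), (S) holds with $\theta^\circ=\theta^*$ and with $B$ equal to $B_0$ times the bound on the density.

## 3 Excess Risk of the Direct Rule

### 3.1 Controlling the Sampling Error Via Replacement

All of the control over sampling error comes from the following result.

**Lemma 3.1** (Replacement Lemma). *Let $\mathcal U$ be a separable real Hilbert space, and let $V(O)\in\mathcal U$ satisfy $E\|V(O)\|^2<\infty$. Suppose that $\ell(u,O)$ is integrable for each $u\in\mathcal U$, with mean $P\ell(u)$, and that*

$$
|\ell(u,O)-\ell(v,O)|\le|\langle u-v,V(O)\rangle|\qquad\text{for all }u,v\in\mathcal U .
$$

*Then, for every $a>0$,*

$$
E\sup_{u\in\mathcal U}\Big\{P\ell(u)-\frac1m\sum_{i=1}^m\ell(u,O_i)-a\|u\|^2\Big\}\le\frac{E\|V(O)\|^2}{am}.
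$$

In words, a quadratic penalty covers the gap between the risk and the empirical risk over the whole space, up to a remainder of order $1/(am)$. The loss need not be convex or bounded.

### 3.2 Theoretical Properties

**Theorem 3.1.** *Assume (A1)-(A5), (E1)-(E3), and (S), the last of which holds in the Besov setting of Park et al. (2021). For all $\gamma,\lambda>0$, the excess risk of $\hat\theta$ is nonnegative and*

$$
E\big\{R(\hat\theta)-R(\theta^*)\mid\mathcal D\big\}\le C\Big(\gamma^\beta+\lambda\gamma^{-d}+\lambda+\frac{1+r_{\mu,N}^2}{\lambda N}+r_{e,N}\,r_{\mu,N}\Big), \tag{5}
$$

*where $C$ depends only on $M,c',\delta,d,\beta,r,B$, and $\|\theta^\circ\|_{L_2}$. In particular, when $\gamma\propto N^{-1/(2\beta+d)}$ and $\lambda\propto N^{-(\beta+d)/(2\beta+d)}$,*

$$
R(\hat\theta)-R(\theta^*)=O_P\big(N^{-\beta/(2\beta+d)}\big)+O_P(r_{e,N}\,r_{\mu,N}). \tag{6}
$$

Equation (6) is the conclusion of Theorem 3.1 of Park et al. (2021). To obtain it, we use Lemma 3.1 to bound $\hat R(\hat\theta)$ by the minimum of (3) plus a small remainder. We then bound that minimum by evaluating (3) at a smoothed version of $\theta^*$. Section B of the supplementary material contains the complete proof.

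## 4 Discussion

At the prescribed tuning, the SVM penalty is large enough to absorb the sampling error by itself. The Gaussian form of the kernel is used only to approximate $\theta^*$, and no smoothness is required of the nuisance estimates or of the minimizer of $\hat R$.

We close with two remarks on scope. First, as in the original theorem, $\hat\theta$ comes from a global minimizer of (3), which a local optimization algorithm need not find. Second, we pass from (5) to (6) by Markov's inequality. This is all that the theorem requires, but it does not give the exponential tail bound in the auxiliary Lemma B.1 of Park et al. (2021).

# Supplementary Material

Section A examines the smoothness hypothesis and is not needed for the proof. Section B proves Lemma 3.1 and Theorem 3.1.

## A Details of the Main Paper

### A.1 Other Settings Covered by Assumption (S)

If $\theta^*\in L_2(\mathbb R^d)$ and $\sup_x|\Delta_h^r\theta^*(x)|\le B\|h\|^\beta$, then (S) holds for every law of $X$. This allows discrete covariates.

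If $X$ has a bounded density and $\|X\|\le\rho$, then (4) suffices for a bounded $\theta^*$, without square integrability. Indeed, take $\theta^\circ(x)=\theta^*(x)\mathbb 1(\|x\|\le\rho+r)$. For $\|h\|\le1$ we have $\Delta_h^r\theta^\circ(X)=\Delta_h^r\theta^*(X)$. For $\|h\|>1$ we have $|\Delta_h^r\theta^\circ|\le2^r\|\theta^*\|_\infty\|h\|^\beta$.

### A.2 The Two Conventions Cannot Be Omitted

Take $d=\beta=n=1$ and $\mathcal T=1/2$. Let treatment be an independent fair coin, and let both potential outcomes equal $\mathbb 1(X\notin I)$ for an interval $I\subset(0,\infty)$. Use the true nuisance functions as their estimates. Then (A1)-(A5) and (E1)-(E3) hold, and $\theta^*=\mathbb 1_I$ satisfies (4). The tuning is $\gamma\propto N^{-1/3}$ and $\lambda\propto N^{-2/3}$, and (6) would give an excess risk of $O_P(N^{-1/3})$.

Since $L\ge C_0-1/2$ and $J(0,0)=C_0$, every minimizer has $\|\hat f\|_{\mathcal H}^2\le1/\lambda$. Hold the sample fixed. By (2), the excess risk is $\frac12E|\hat\theta(X)-\theta^*(X)|$. If $x\in I$ and $|\hat f(x)-\hat f(-x)|\le1/2$, then the errors of $\hat\theta$ at $x$ and $-x$ sum to at least $1/2$. Hence, for symmetrically distributed $X$,

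$$
R(\hat\theta)-R(\theta^*)\ge\tfrac14P\big\{X\in I,\ |\hat f(X)-\hat f(-X)|\le\tfrac12\big\}. \tag{7}
$$

*Unbounded density.* Let $I=(0,1)$, so that $\theta^*\in L_1\cap L_2$, and let $P(|X|\le t)=1/(1-\log t)$ for $0<t\le1$. The reproducing property gives

$$
|\hat f(x)-\hat f(-x)|\le\|\hat f\|_{\mathcal H}\{2-2\mathcal K(x,-x)\}^{1/2}\le\frac{\sqrt8\,|x|}{\gamma\sqrt\lambda}.
$$

For large $N$, this is at most $1/2$ on $(0,1/N]$. So (7) is at least $1/\{8(1+\log N)\}$, and (6) fails.

*No square integrability.* Let $I=(0,\infty)$ and $P(|X|>t)=1/\{1+\log(1+t)\}$. The density is bounded and decreases on $I$. By the isometry in Section B.4, $\hat f$ is $(\pi\gamma^2)^{1/4}$ times a Gaussian average of translates of a function with $L_2$ norm $\|\hat f\|_{\mathcal H}$. Thus $\|\hat f\|_{L_2}^2\le\sqrt\pi\,\gamma/\lambda$.

The set of $x>0$ with $|\hat f(x)-\hat f(-x)|>1/2$ therefore has Lebesgue measure at most $8\|\hat f\|_{L_2}^2\le N$ for large $N$. So (7) is at least $P(X>N)/4=1/[8\{1+\log(1+N)\}]$, and (6) fails again.

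## B Proof of Lemmas and Theorems

Throughout this section we condition on $\mathcal D$, so that $\hat e_s$ and $\hat\mu_s$ are fixed functions. The constant $C$ may change between lines and has the dependence stated in Theorem 3.1.

### B.1 Useful Lemmas

**Lemma B.1.** *Under (A1)-(A5), (E1), and (E2), every measurable $\theta:\mathbb R^d\to\mathbb R$ satisfies*

$$
0\le R(\theta)-R(\theta^*)\le(1+\delta)\,E|\theta(X)-\theta^*(X)|,\qquad |\hat R(\theta)-R(\theta)|\le\frac{M+1}{c'}\,r_{e,N}\,r_{\mu,N}.
$$

**Lemma B.2.** *Under (S), there is a nonrandom $f_0\in\mathcal H$ with $E|f_0(X)-\theta^*(X)|\le C\gamma^\beta$ and $\|f_0\|^2_{\mathcal H}\le C\gamma^{-d}$.*

### B.2 Proof of Lemma 3.1

Let $\sigma,\sigma_1,\ldots,\sigma_m$ be independent uniform signs, independent of the data. Let $F(u)$ be any Lipschitz function of $u$ minus $am\|u\|^2$. We claim that

$$
E\sup_u\{F(u)+P\ell(u)-\ell(u,O)\}\le E\sup_u\{F(u)+2\sigma\langle u,V(O)\rangle\}. \tag{8}
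$$

All suprema in this proof are measurable by continuity and separability. They are integrable because of the quadratic term and $E\|V(O)\|^2<\infty$.

Let $O'$ be an independent copy of $O$. By Jensen's inequality, the left side of (8) is at most $E\sup_u\{F(u)+\ell(u,O')-\ell(u,O)\}$. The same holds with $O$ and $O'$ exchanged. Adding the two bounds, twice the left side is at most

$$
\begin{aligned}
&E\sup_{u,v}\big[F(u)+F(v)+\{\ell(u,O')-\ell(v,O')\}-\{\ell(u,O)-\ell(v,O)\}\big]\\
&\quad\le E\sup_{u,v}\big[F(u)+F(v)+|\langle u-v,V(O')\rangle|+|\langle u-v,V(O)\rangle|\big]\\
&\quad\le E\sup_{u,v}\big[F(u)+F(v)+2|\langle u-v,V(O)\rangle|\big]\\
&\quad=E\sup_u\{F(u)+2\langle u,V(O)\rangle\}+E\sup_v\{F(v)-2\langle v,V(O)\rangle\}.
\end{aligned}
$$

The first inequality is the hypothesis on $\ell$. The second holds because the supremum of an average is at most the average of the suprema, and $O'$ has the same law as $O$. For the equality, symmetry in $u$ and $v$ lets us drop the absolute value. The last line is twice the right side of (8), which proves the claim.

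Now apply (8) to $(O_i,\sigma_i)$ for $i=1,\ldots,m$ in turn, conditioning on the other variables and taking

$$
F(u)=2\sum_{j<i}\sigma_j\langle u,V(O_j)\rangle+\sum_{j>i}\{P\ell(u)-\ell(u,O_j)\}-am\|u\|^2 .
$$

This shows that $m$ times the expectation in the lemma is at most

$$
E\sup_u\Big\{2\Big\langle u,\sum_{i=1}^m\sigma_iV(O_i)\Big\rangle-am\|u\|^2\Big\}=\frac1{am}E\Big\|\sum_{i=1}^m\sigma_iV(O_i)\Big\|^2=\frac{E\|V(O)\|^2}{a}.
$$

The first equality completes the square, and the second uses $E(\sigma_i\sigma_j)=0$ for $i\ne j$. ∎

### B.3 Proof of Lemma B.1

Since $E\{\psi_s(O)\mid X\}=\mu_s(X)$, equation (2) gives

$$
R(\theta)-R(\theta^*)=E\int_{\theta^*(X)}^{\mathcal W(\theta(X))}q(\alpha,X)\,d\alpha+\delta\,E\big[1-\exp\{-|\theta(X)-\mathcal W(\theta(X))|\}\big].
$$

With independent uniform variables $U_j$ on $[0,1]$, we have $q(\alpha,x)+\mathcal T=E\,\mu_{\#\{j\le n:\,U_j\le\alpha\}}(x)$. By (A5), this is nondecreasing in $\alpha$. Thus $q(\cdot,x)$ is negative to the left of $\theta^*(x)$ and nonnegative to its right, so the oriented integral is nonnegative. This proves the lower bound. The upper bound holds because $|q|\le1$ and both $|\mathcal W(\theta)-\theta^*|$ and $|\theta-\mathcal W(\theta)|$ are at most $|\theta-\theta^*|$.

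Next, (2) gives $\hat R(\theta)-R(\theta)=E\sum_{s=0}^nw_s(X)(\hat\psi_s-\psi_s)$, where $w_s(X)=\int_0^{\mathcal W(\theta(X))}\pi_s(\alpha,X)\,d\alpha\in[0,1]$. Moreover,

$$
E(\hat\psi_s-\psi_s\mid X)=\hat\mu_s+\frac{e_s(\mu_s-\hat\mu_s)}{\hat e_s}-\mu_s=\frac{(\hat e_s-e_s)(\hat\mu_s-\mu_s)}{\hat e_s}.
$$

By (E1) and the Cauchy–Schwarz inequality, each of the at most $M+1$ terms contributes at most $r_{e,N}r_{\mu,N}/c'$ in absolute value. ∎

### B.4 Proof of Lemma B.2

Let $\xi\sim N(0,\gamma^2I_d/4)$, with density $p$, and define

$$
f_0(x)=\theta^\circ(x)-E\,\Delta_\xi^r\theta^\circ(x)=\sum_{j=1}^r(-1)^{j+1}\binom rjE\,\theta^\circ(x+j\xi).
$$

By Fubini's theorem and (S), $E|f_0(X)-\theta^*(X)|\le B\,E\|\xi\|^\beta\le C\gamma^\beta$.

For the norm, set $\phi_x=(\pi\gamma^2)^{d/4}p(\cdot-x)$. Convolving two Gaussian densities gives $\langle\phi_x,\phi_{x'}\rangle_{L_2}=\mathcal K(x,x')$. Hence $\phi_x\mapsto\mathcal K(x,\cdot)$ extends to an isometry from the closed span of the $\phi_x$ onto $\mathcal H$. Projecting any $g\in L_2(\mathbb R^d)$ onto this span shows that the function

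$$
x\mapsto E\,g(x+\xi)=(\pi\gamma^2)^{-d/4}\langle g,\phi_x\rangle_{L_2}
$$

lies in $\mathcal H$ and has norm at most $(\pi\gamma^2)^{-d/4}\|g\|_{L_2}$.

The variable $j\xi$ has the same law as $\xi+\sqrt{j^2-1}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. So $E\,\theta^\circ(x+j\xi)$ has the form above with $g=E\,\theta^\circ(\cdot+\sqrt{j^2-1}\,\xi')$, and Jensen's inequality gives $\|g\|_{L_2}\le\|\theta^\circ\|_{L_2}$. Summing over $j$ yields $\|f_0\|_{\mathcal H}\le2^r(\pi\gamma^2)^{-d/4}\|\theta^\circ\|_{L_2}$. ∎

### B.5 Proof of Theorem 3.1 in the Main Paper

Let $\mathcal U=\mathcal H\times\mathbb R$, with $\|(f,b)\|^2=\|f\|_{\mathcal H}^2+b^2$, and write $\hat u=(\hat f,\hat b)$.

We first bound the intercept. By (2), $\hat L(\cdot,O)$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[1,\infty)$. Also, $|\hat f(x)|\le\|\hat f\|_{\mathcal H}$ because $\mathcal K(x,x)=1$. If $|\hat b|>1+\|\hat f\|_{\mathcal H}$, all fitted values would lie strictly on one side of $[0,1]$, and moving $\hat b$ slightly toward zero would decrease $J$. Therefore $|\hat b|\le1+\|\hat f\|_{\mathcal H}$, and

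$$
\|\hat u\|^2\le3\|\hat f\|_{\mathcal H}^2+2. \tag{9}
$$

Next, we apply Lemma 3.1. By (2), the map $t\mapsto\hat L(\mathcal W(t),O)$ is Lipschitz with constant $G(O)=1+\max_s|\hat\psi_s(O)|$. Assumption (E1) gives $|\hat\psi_s|\le(3+2|\hat\mu_s-\mu_s|)/c'$, so $E(G^2)\le C(1+r_{\mu,N}^2)$. The lemma therefore applies with

$$
\ell((f,b),O)=\hat L\big(\mathcal W(f(X)+b),O\big),\qquad V(O)=G(O)\,\big(\mathcal K(X,\cdot),1\big),\qquad a=\lambda/6.
$$

Let $Z$ denote the supremum in the lemma. Since $\|V\|^2=2G^2$ and $m=N/2$, we have $E(Z)\le24E(G^2)/(\lambda N)$.

With $f_0$ from Lemma B.2,

$$
\begin{aligned}
\hat R(\hat\theta)&\le\frac1m\sum_{i=1}^m\hat L(\hat\theta(X_i),O_i)+\frac\lambda6\|\hat u\|^2+Z\\
&\le J(\hat f,\hat b)+\frac\lambda3+Z\\
&\le J(f_0,0)+\frac\lambda3+Z.
\end{aligned}
$$

The first inequality is the definition of $Z$. The second uses (9) and $\hat L(\mathcal W(t),O)\le\hat L(t,O)$. The third holds because $(\hat f,\hat b)$ minimizes $J$.

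Since $f_0$ is nonrandom, $E\{J(f_0,0)\}=\hat R(f_0)+\lambda\|f_0\|_{\mathcal H}^2/2$. Take expectations and use Lemma B.1 to replace $\hat R$ by $R$ on both sides and then to bound $R(f_0)-R(\theta^*)$. This gives

$$
E\{R(\hat\theta)\}-R(\theta^*)\le(1+\delta)E|f_0(X)-\theta^*(X)|+\frac\lambda2\|f_0\|_{\mathcal H}^2+\frac\lambda3+\frac{24E(G^2)}{\lambda N}+\frac{2(M+1)}{c'}r_{e,N}r_{\mu,N}.
$$

Lemma B.2 and the bound on $E(G^2)$ now give (5).

Finally, the excess risk is nonnegative by Lemma B.1. By Markov's inequality, it exceeds $t$ times the right side of (5) with probability at most $1/t$, conditionally on $\mathcal D$ and hence unconditionally. By (E3), $r_{\mu,N}\le1$ with probability tending to one. On that event, for the prescribed tuning, (1) and $\lambda=o(\lambda\gamma^{-d})$ bound the right side of (5) by a constant times $N^{-\beta/(2\beta+d)}+r_{e,N}r_{\mu,N}$. This proves (6). ∎
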